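# When Scalarization of Proper Efficiency on Real Linear Spaces Forces a Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask for which ordering cones $K$ of a real linear space the Benson proper minimizers (defined through the vector closure) of all cone-subconvexlike set-valued maps can be obtained by linear scalarization. Cones are nonzero, convex, pointed and vectorially closed, and need not have interior points of any kind. We prove that scalarization by a family of positive functionals with no common zero in $K\setminus\{0\}$ is always possible if and only if $K-K$ has finite codimension and every nonnegative superlinear function on $K$ has a linear majorant.

Scalarization by one strictly positive functional is much more restrictive. If $K$ is the positive cone of a uniformly complete vector lattice and is analytic in the sense of descriptive set theory, it forces the space to be a Banach lattice. Together with a theorem of Rokhlin, this shows that among the analytic order ideals of $\mathbb R^{\mathbb N}$ or $L^0[0,1]$ the scalarization theorem holds exactly for the Banach function spaces. Under the continuum hypothesis, analyticity cannot be omitted. We also prove that a complete metrizable locally solid vector lattice has the Kreps–Yan property if and only if it is normable and each of its lattice norms dominates one that is additive on the positive cone.

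*Keywords:* Set-valued optimization, proper efficiency, vector closure, scalarization, Banach lattices, Kreps–Yan property

*2020 Mathematics Subject Classification:* 90C29, 90C46, 46A40, 46B42, 03E15

## 1. Introduction

Proper efficiency is useful mainly because, for convex problems, properly efficient solutions are expected to be the minimizers of strictly positive linear functionals. Theorems of this type were proved by Borwein [6] and Benson [5], and by Li [18] for set-valued maps. Since the conclusion is algebraic, it is natural to look for a theory that uses no topology. Adán and Novo [1, 2] built one on the vector closure, and Hernández, Jiménez and Novo [9] developed it for set-valued maps. The scalarization theorem of [9] requires the ordering cone and a convex set associated with the image to be relatively solid, and the dual cone to be solid. Later work, such as that of Novo and Zălinescu [22], Khazayel et al. [14] and Günther et al. [8], also rests on relative solidity. Mohammadi and Soleimani-damaneh [21] showed that for relatively solid convex sets the vector closure is the closure in the finest locally convex topology. Without such an assumption separation may fail (see Klee [15] and McCarthy, Mikkola and Thomas [20]), but the assumption excludes cones as common as $\ell^2_+$ and $L^1_+$.

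The topological form of the same separation problem is known in mathematical finance as the Kreps–Yan theorem [17, 27]. Jouini, Napp and Schachermayer [11] gave sufficient conditions for it and showed that it fails in $\ell^1(\mathbb R_+)$. Rokhlin proved it for $L^\infty$ with the norm topology [23], and then for all Banach function spaces over a $\sigma$-finite measure [24]. At the end of the preprint version of [23] he asked for a description of the Banach lattices in which it holds.

In this work we take the conclusion of the algebraic scalarization theorem as a property of the cone $K$, which we call the Benson property, and we ask what it implies. There are three main results.

- The weak form of the property, in which a family of positive functionals replaces a strictly positive one, is characterized for all nonzero pointed vectorially closed convex cones (Theorem 3.4).
- For generating *tame* cones, the weak form holds exactly when the vector closure of all sets $A+K$, convex or not, is the closure in a locally convex topology (Theorem 4.5). The tame cones include all Borel cones of separable complete metrizable linear spaces.
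- A uniformly complete vector lattice with a tame positive cone has the Benson property if and only if it is a Banach lattice in which every lattice norm dominates one that is additive on the cone (Theorem 5.8).

In the last result no topology is prescribed: the norm and its completeness are derived from the scalarization theorem. For tame function spaces this gives the converse of Rokhlin's theorem.

Section 2 fixes the terminology. Section 3 establishes an alternative theorem without interior points and shows that its hypotheses are necessary. Section 4 studies tame cones by means of an infinite game. Section 5 contains the results on strictly positive functionals, with examples that delimit them. Section 6 derives a multiplier rule that needs no Slater condition.

## 2. Notations and preliminaries

Let $Y$ be a real linear space with algebraic dual $Y'$. Cones contain $0$. For $A\subset Y$ we put $\operatorname{cone}(A)=\{ta: t\ge 0,\ a\in A\}$ and
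$$A^+=\{\varphi\in Y':\varphi\ge 0\text{ on }A\},\qquad A^{+s}=\{\varphi\in Y':\varphi>0\text{ on }A\setminus\{0\}\}.$$
The *vector closure* $\operatorname{vcl}(A)$ consists of the points $b$ such that $b+t_jv\in A$ for some $v\in Y$ and some sequence $t_j\to0^+$. A linear inequality $\varphi\ge\gamma$ that holds on $A$ also holds on $\operatorname{vcl}(A)$. A convex set is *(relatively) solid* if its (relative) algebraic interior is nonempty.

**Throughout the paper, $K\ne\{0\}$ is a pointed convex cone in $Y$ with $\operatorname{vcl}(K)=K$.** We write $y\le y'$ if $y'-y\in K$, put $L=K-K$, and call $K$ *generating* if $L=Y$. Vectorial closedness means that
$$y\le t_jv\ \text{ for all } j,\quad t_j\to0^+\quad\Longrightarrow\quad y\le 0. \tag{1}$$
A set is *order bounded* if it lies in an interval $[-u,u]=\{y:-u\le y\le u\}$ with $u\in K$. For $u,v\in K$ we write $u\preceq v$ if $u\le cv$ for some $c>0$. Following [19], $K$ has the *$\sigma$-property* if for every sequence $(u_n)$ in $K$ there is $u\in K$ with $u_n\preceq u$ for all $n$.

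Let $X$ be a nonempty set and let $F:X\to2^Y$ have nonempty values. We consider the problem
$$(P)\qquad K-\operatorname{Min}\{F(x)\}\quad\text{subject to }x\in X .$$
A pair $(x_0,y_0)$ with $y_0\in F(x_0)$ is a *Benson-vectorial proper minimizer* of $(P)$ if
$$\operatorname{vcl}(\operatorname{cone}(F(X)-y_0+K))\cap(-K)=\{0\}.$$
It is a *minimizer of* $(SP_\varphi)$, where $\varphi\in Y'$, if $\varphi(y_0)\le\varphi(y)$ for all $y\in F(X)$. When $\varphi\in K^{+s}$, the second condition clearly implies the first.

**Definition 2.1.** $F$ is *$K$-subconvexlike* if for all $x,x'\in X$ and $\alpha\in(0,1)$ there is $k\in K$ such that
$$\varepsilon k+\alpha F(x)+(1-\alpha)F(x')\subset F(X)+K\quad\text{for all }\varepsilon>0 .$$

For relatively solid cones this is the notion of [9], by [9, Proposition 3.2].

We call a set $Q\subset K^+$ *total* if for each $k\in K\setminus\{0\}$ some $\varphi\in Q$ satisfies $\varphi(k)>0$.

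**Definition 2.2.** (a) $K$ has the *Benson property* if, for every $X$ and every $K$-subconvexlike $F$, each Benson-vectorial proper minimizer of $(P)$ is a minimizer of $(SP_\varphi)$ for some $\varphi\in K^{+s}$.

(b) $K$ has the *weak Benson property* if each such pair is a minimizer of $(SP_\varphi)$ for all $\varphi$ in some total subset of $K^+$.

(c) A convex cone $M$ is *admissible* if $K\subset M$ and $\operatorname{vcl}(M)\cap(-K)=\{0\}$.

Note that a convex cone $M\supset K$ is admissible whenever $M^+$ is total.

**Remark 2.3.** The hypothesis of [9, Theorem 5.4] that $K^+$ is solid in $Y'$ can hold only if $\dim L<\infty$ (compare [22]). Indeed, let $\varphi$ be an algebraic interior point of $K^+$. Then every $\psi\in Y'$ is bounded above on $K$ by a multiple of $\varphi$. If $K$ contained a linearly independent sequence $(k_n)$, a functional with $\psi(k_n)=n\varphi(k_n)+1$ would contradict this.

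**Lemma 2.4.** *Let $K$ have the $\sigma$-property, let $F$ be $K$-subconvexlike and put $S=F(X)$. There is a convex set $A$ with $S\subset A=A+K$ and $\operatorname{vcl}(A)=\operatorname{vcl}(S+K)$. If $0\in S+K$, then $M=\operatorname{cone}(A)$ is a convex cone containing $S\cup K$, and $\operatorname{vcl}(M)=\operatorname{vcl}(\operatorname{cone}(S+K))$.*

**Proof.** Let $A$ be the set of all $y$ for which there is $u\in K$ with $y+\varepsilon u\in S+K$ for all $\varepsilon>0$. Then $S\subset A=A+K$. By the $\sigma$-property, one $u$ serves for any countably many points of $A$.

Let $z=\alpha y+(1-\alpha)y'$ with $y,y'\in A$ and $\alpha\in(0,1)$, and let $u$ serve for $y$ and $y'$. By subconvexlikeness,
$$z+u/n\in\alpha S+(1-\alpha)S+K\subset A\quad\text{for all }n.$$
If $u'$ serves for all these points, then $z+(u+u')/n\in S+K$ for all $n$. Hence $z\in A$, and $A$ is convex.

Suppose that $b+t_jv=s_jy_j$ with $t_j\to0^+$, $s_j\ge0$ and $y_j\in A$, and let $u$ serve for all $y_j$. Then $b+t_j(v+u)$ lies in $s_j(S+K)$ if $s_j>0$, and in $K$ if $s_j=0$. The case $s_j=1$ gives the first equality of vector closures. If $0\in S+K$, then $K\subset S+K$, and the general case gives the second. □

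An *F-space* is a complete metrizable topological linear space, and $d$ denotes an invariant metric for it. A *Fréchet space* is a locally convex F-space. We use the following classical fact (see [4, Chapter 2]): if $K$ is closed and generating in an F-space and $V$ is a neighbourhood of $0$, then so is $(V\cap K)-(V\cap K)$.

**Lemma 2.5.** *(i) If $K$ is closed in an F-space $Y$, every null sequence in $K$ has an order bounded subsequence. If $K$ is also generating, so does every null sequence in $Y$.*

*(ii) Let $Y$ carry a metrizable linear topology in which every null sequence has an order bounded subsequence. Then $\operatorname{vcl}(A+K)=\operatorname{cl}(A+K)$ for all $A\subset Y$. Moreover, every seminorm that is bounded on order intervals is continuous, and hence so is every $\varphi\in K^+$.*

**Proof.** (i) In both cases some subsequence has the form $a_j-b_j$, with $a_j,b_j\in K$ at distance at most $2^{-j}$ from $0$. It lies in $[-u,u]$ for $u=\sum_j(a_j+b_j)$.

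(ii) The inclusion $\subset$ is clear. If $y\in\operatorname{cl}(A+K)$, choose $a_n\in A+K$ with $n(a_n-y)\to0$. Along a subsequence, $n(a_n-y)\le u$ for a fixed $u$, so that $y+u/n\in A+K$. Finally, a discontinuous seminorm tends to infinity along some null sequence, and is therefore unbounded on an order interval. □

## 3. An alternative theorem without interior points

A function on $K$ is *superlinear* (*sublinear*) if it is positively homogeneous and superadditive (subadditive). Nonnegative superlinear functions are increasing. For $y\in K\setminus\{0\}$, an example is
$$q_y(u)=\sup\{t\ge0: ty\le u\},\qquad u\in K .$$
It is finite by (1), and $q_y(y)=1$.

**Definition 3.1.** $K$ has the *majorant property* if for every superlinear $q:K\to[0,\infty)$ there is $\varphi\in Y'$ with $q\le\varphi$ on $K$.

If the $\sigma$-property fails, passing to partial sums gives a sequence $u_1\le u_2\le\cdots$ in $K$ such that
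$$N(u):=\#\{n:u_n\preceq u\}<\infty\quad\text{for all }u\in K. \tag{2}$$

**Lemma 3.2.** *The majorant property implies the $\sigma$-property.*

**Proof.** Otherwise take $(u_n)$ as in (2) and fix $k_0\in K\setminus\{0\}$. The function $N$ is increasing and invariant under positive scalars, so $q=N\cdot q_{k_0}$ is superlinear. A linear majorant $\varphi$ satisfies $\varphi(k_0+\delta u_n)\ge n$ for all $\delta>0$. Thus $\varphi(k_0)\ge n$ for all $n$, which is impossible. □

The first two steps of the next proof use sets that are not closed by one application of the vector closure. Constructions of this kind are classical; see [15].

**Lemma 3.3.** *Let $k_0\in K\setminus\{0\}$. Suppose that for every admissible cone $M$ there is $\varphi\in M^+$ with $\varphi(k_0)>0$. Then $L$ has finite codimension and $K$ has the majorant property.*

**Proof.** Given $w,u_1,u_2,\ldots\in Y$, let $M$ be the convex cone generated by $K$ and the vectors
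$$w/n-k_0+\delta u_n,\qquad n\in\mathbb N,\ \delta>0 .$$
Letting $\delta\to0$ and then $n\to\infty$, we see that $\varphi(k_0)=0$ for all $\varphi\in M^+$. So $M$ is not admissible: there are $k\in K\setminus\{0\}$, $v\in Y$ and $t_j\to0^+$ such that, for each $j$,
$$t_jv-k=k'+\sum_i a_i\,(w/n_i-k_0+\delta_iu_{n_i}). \tag{3}$$
Here $k'\in K$, $a_i,\delta_i>0$, and the sum is finite, possibly empty. These data depend on $j$, and we put $s_j=\sum_ia_i$.

*Step 1: $L$ has finite codimension.* Otherwise choose $w,u_1,u_2,\ldots$ linearly independent modulo $L$. By (3), $v=v'+cw+\sum_{n\le m}c_nu_n$ for some $v'\in L$ and $m\ge 1$. Comparing coefficients in (3) gives $n_i\le m$ and $\sum_ia_i/n_i=ct_j$, so $s_j\le mct_j$. The components in $L$ give
$$k\le t_jv'+s_jk_0\le t_j(v'+mck_0).$$
By (1), $k=0$, a contradiction.

*Step 2: $K$ has the $\sigma$-property.* Otherwise take $(u_n)$ as in (2), and let $w$ be a term of this sequence with $w\not\preceq k_0$. By (3), $v\in L$, so $v\le u$ for some $u\in K$. Hence
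$$k+\sum_ia_i(w/n_i+\delta_iu_{n_i})\le t_ju+s_jk_0 .$$
It follows that $u_{n_i}\preceq u+k_0$, so $n_i\le m:=N(u+k_0)+1$. Therefore
$$k+(s_j/m)\,w\le t_ju+s_jk_0 .$$
If $s_j\not\to0$, we divide by $s_j$ along a subsequence and obtain $w\le mk_0$ from (1), which is false. So $s_j\to0$. Now $k\le(t_j+s_j)(u+k_0)$ gives $k=0$, a contradiction.

*Step 3: the majorant property.* Let $q:K\to[0,\infty)$ be superlinear and not identically zero. Put
$$r(u)=\inf_{\delta>0}q(k_0+\delta u),\qquad u\in K .$$
If $u\preceq u'$, then $r(u)\le r(u')$. By Step 2, $r$ is bounded on every sequence, and hence on $K$. Choose $c>\sup r$. The set $A=\{a\in K:q(a)\ge c\}$ is nonempty and convex. We claim that $M_1=K+\operatorname{cone}(A-k_0)$ is admissible.

Let $k\in K$ and $-k\in\operatorname{vcl}(M_1)$. Since $M_1\subset L$, there are $u\in K$, $t_j\to0^+$, $s_j\ge0$ and $a_j\in A$ with
$$k+s_ja_j\le t_ju+s_jk_0 .$$
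Choose $\delta>0$ with $q(k_0+\delta u)<c$. If $s_j>0$, then $q(k_0+(t_j/s_j)u)\ge c$, so $t_j/s_j>\delta$. Thus $s_j\le t_j/\delta$ in every case, and $k\le t_j(u+k_0/\delta)$. By (1), $k=0$, which proves the claim.

Consequently there is $\varphi\in M_1^+$ with $\varphi(k_0)=c$. It satisfies $\varphi\ge0$ on $K$ and $\varphi\ge c$ on $A$. By homogeneity, $\varphi\ge q$. □

**Theorem 3.4.** *The following statements are equivalent:*

(a) *$K$ has the weak Benson property.*

(b) *$M^+$ is total for every admissible cone $M$.*

(c) *$K-K$ has finite codimension in $Y$, and $K$ has the majorant property.*

(d) *For every $K$-subconvexlike map $F:X\to 2^Y$, exactly one of the following holds:*
$$\text{(I)}\ \ 0\in\operatorname{vcl}(F(X)+K);\qquad \text{(II)}\ \ \inf_{y\in F(X)}\varphi(y)>0\ \text{ for some }\varphi\in K^+ .$$

**Proof.** (a) ⇒ (b). Apply (a) to the constant map with value $M$ and to $y_0=0$.

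(b) ⇒ (c). This is Lemma 3.3.

(c) ⇒ (d). Clearly (I) and (II) are incompatible. Assume that (I) fails. By Lemmas 3.2 and 2.4 there is a convex set $A=A+K$ containing $F(X)$ with $0\notin\operatorname{vcl}(A)$. Write $Y=L\oplus E$, and let $B$ be a Euclidean unit ball of the finite-dimensional space $E$. The sets
$$A_n=K\cap(A+B/n)$$
are convex and satisfy $A_n+K\subset A_n$.

We claim that, for some $n$, no $u\in K$ satisfies $\varepsilon u\in A_n$ for all $\varepsilon>0$. Otherwise the $\sigma$-property gives one $u$ that does so for all $n$. Then $u/n\in A+B/n$ for all $n$, so $0$ is in the closure of the finite-dimensional convex set $A\cap(\mathbb Ru+E)$. The segment from a relative interior point of this set to $0$ shows that $0\in\operatorname{vcl}(A)$, a contradiction.

For such an $n$, the function
$$q(u)=\sup\big(\{0\}\cup\{t>0:u\in tA_n\}\big)$$
is finite and superlinear on $K$. Let $\varphi_0$ be a linear majorant, so that $\varphi_0\ge1$ on $A_n$. The set
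$$V=\{y\in L: y\le u\text{ for some }u\in K\text{ with }\varphi_0(u)<1\}$$
is convex and absorbing in $L$. Hence $V+B/n$ is convex and absorbing in $Y$. It is disjoint from $A$: if $y+b/n\in A$ with $b\in B$ and $y\le u\in K$, then $u+b/n\in A$, so $u\in A_n$ and $\varphi_0(u)\ge1$.

By the basic separation theorem [10, §4] there is $\varphi\ne0$ with
$$\inf\varphi(A)\ge\sup\varphi(V+B/n)>0 .$$
As $A+K=A$, we have $\varphi\in K^+$.

(d) ⇒ (b). Let $M$ be admissible and $k\in K\setminus\{0\}$. Applied to the constant map with value $M+k$, (d) gives $\varphi$ with $\inf\varphi(M+k)>0$. Thus $\varphi\in M^+$ and $\varphi(k)>0$.

(b) ⇒ (a). By Lemmas 3.3 and 3.2, $K$ has the $\sigma$-property. If $(x_0,y_0)$ is a Benson-vectorial proper minimizer, Lemma 2.4 applied to $F-y_0$ gives an admissible cone $M\supset F(X)-y_0$. The pair is a minimizer of $(SP_\varphi)$ for every $\varphi\in M^+$. □

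**Corollary 3.5.** *(i) $K$ has the Benson property if and only if $M^+\cap K^{+s}\ne\emptyset$ for every admissible cone $M$.*

*(ii) If $K$ has the weak Benson property, then $K=\{y:\theta(y)\ge0\text{ for all }\theta\in K^+\}$. In particular, $K^+$ separates the points of $Y$.*

**Proof.** For (i), repeat the proofs of (a) ⇒ (b) and (b) ⇒ (a). For (ii), given $y\notin K$, apply (d) to the constant map with value $K-y$. □

**Lemma 3.6.** *Suppose that $L$ has a metrizable locally convex topology in which every null sequence in $K$ has an order bounded subsequence. Then $K$ has the majorant property.*

**Proof.** A nonnegative superlinear $q$ is increasing, so it cannot tend to infinity along a null sequence. Hence $q\le p$ on $K$ for some continuous seminorm $p$. The function $y\mapsto\inf_{u\in K}[p(y+u)-q(u)]$ is finite and sublinear on $L$. Any linear minorant of it majorizes $q$ on $K$, and extends to $Y$. □

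**Corollary 3.7.** *Let $K$ be relatively solid, or closed in a Fréchet space $Y$. Then $K$ has the weak Benson property if and only if $K-K$ has finite codimension. If $K$ is closed in a separable Banach space $Y$, the same condition characterizes the Benson property.*

**Proof.** Lemma 3.6 applies. In the first case use the norm with unit ball $[-u_0,u_0]$, where $u_0$ is a relative algebraic interior point of $K$. In the second use Lemma 2.5(i). So the first assertion follows from Theorem 3.4.

Let $Y=L\oplus E$ be a separable Banach space, with $\dim E<\infty$ and $K$ closed. The norm $\|y\|_1=\inf\{\|a\|+\|b\|: y=a-b,\ a,b\in K\}$ is complete on $L$, because absolutely convergent series converge. By the open mapping theorem, $Y$ is the topological direct sum of $(L,\|\cdot\|_1)$ and $E$. Every $\varphi\in K^+$ is bounded on the positive part of the unit ball by Lemma 2.5(i), and is therefore continuous on $Y$.

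If $M$ is admissible, take a weak\* dense sequence $(\varphi_n)$ in the total set $\{\varphi\in M^+:\|\varphi\|\le1\}$. Then $\sum_n2^{-n}\varphi_n\in M^+\cap K^{+s}$. □

The last step is the usual exhaustion argument (compare [17]). Unlike Theorems 3.9 and 3.10 of [9], Theorem 3.4 requires no solidity of the cone or of the image.

## 4. Tame cones

We now show that, for a large class of cones, the majorant property produces a topology. Let $\mathcal N=\mathbb N^{\mathbb N}$. A subset of $\mathcal N^r$ is analytic if it is the projection of a closed subset of $\mathcal N^{r+1}$; see [13].

**Definition 4.1.** $K$ is *analytic* if there is a surjection $f:\mathcal N\to K$ such that
$$\{(a,b,c)\in\mathcal N^3: f(a)+f(b)=f(c)\}$$
is analytic. $K$ is *tame* if it is analytic, or closed for some F-space topology on $Y$, or relatively solid.

Analyticity depends only on the addition of $K$. It holds whenever $K$ is a continuous image of $\mathcal N$ in some Hausdorff topological linear space containing $Y$. In particular, it holds if $K$ is a Borel or analytic subset of a separable F-space, such as $\mathbb R^{\mathbb N}$ or $L^0[0,1]$.

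A set $H\subset K$ is *hereditary* if $0\le y\le h\in H$ implies $y\in H$. It *absorbs* $u\in K$ if $\varepsilon u\in H$ for some $\varepsilon>0$. Let $\mathcal H$ be the family of hereditary subsets of $K$ that absorb every element of $K$. This family is stable under finite intersections and positive multiples.

**Definition 4.2.** Let $U$ assign a set $U(\mathbf y)\in\mathcal H$ to every finite, possibly empty, sequence $\mathbf y$ in $K$. A finite or infinite sequence $(y_n)$ *follows* $U$ if $y_n\in U(y_1,\dots,y_{n-1})$ for each $n$. We call $U$ a *bounding rule* if every infinite sequence that follows $U$ is order bounded.

The next result is modelled on Solecki's theorem [26] that analytic P-ideals come from submeasures. The game in its proof is related to Gruenhage's convergence game [7], and uses the standard technique of unfolding [13, §21].

**Proposition 4.3.** *A tame cone with the $\sigma$-property has a bounding rule.*

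**Proof.** If $u_0$ is a relative algebraic interior point of $K$, take $U(\mathbf y)=\{y:0\le y\le u_0\}$. If $K$ is closed in an F-space, let $U(y_1,\dots,y_{n-1})$ consist of the $y\in K$ that lie below some $x\in K$ with $d(x,0)\le2^{-n}$. A sequence following $U$ is then bounded by the sum of a convergent series in $K$.

Let $K$ be analytic, with $f$ as in Definition 4.1. For $m\in\mathbb N$, the relation $f(a)\le mf(b)$ is obtained from finitely many additions by existential quantification over $\mathcal N$. So it is analytic, and there is a closed set $C_m\subset\mathcal N^3$ such that
$$f(a)\le mf(b)\iff (a,b,c)\in C_m\ \text{ for some }c\in\mathcal N .$$

Consider the following game. In round $n$, player I chooses $a_n\in\mathcal N$. Player II answers with the natural numbers
$$m_n,\quad b(n),\quad c_1(n),\ c_2(n-1),\ \dots,\ c_n(1).$$
In this way II builds $b,c_1,c_2,\ldots\in\mathcal N$. Player II wins if $(a_n,b,c_n)\in C_{m_n}$ for all $n$. Since the sets $C_m$ are closed, any loss of II is decided after finitely many rounds. By the Gale–Stewart theorem [13, Theorem 20.1], which holds for arbitrary sets of moves, one of the players has a winning strategy.

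Fix a strategy for I. There are only countably many finite sequences of moves of II, so all moves prescribed by this strategy lie in a countable set $R\subset\mathcal N$. By the $\sigma$-property there is $b$ with $f(a)\preceq f(b)$ for all $a\in R$. Player II can play this $b$ and, on seeing $a_n$, fix $m_n$ and $c_n$ with $(a_n,b,c_n)\in C_{m_n}$. This defeats the strategy. Hence II has a winning strategy. Let $m(a_1,\dots,a_n)$ be the number $m_n$ that it prescribes.

For a finite sequence $\mathbf a$ in $\mathcal N$ and $i\in\mathbb N$, define the hereditary set
$$H_i(\mathbf a)=\{y\in K: iy\le f(a)\text{ for some }a\in\mathcal N\text{ with }m(\mathbf a,a)=i\}.$$
For each $\mathbf a$, one of these sets belongs to $\mathcal H$. Otherwise choose $u_i\in K$ not absorbed by $H_i(\mathbf a)$, and then $a$ with $u_i\preceq f(a)$ for all $i$. For $i=m(\mathbf a,a)$ we have $f(a)/i\in H_i(\mathbf a)$, so $H_i(\mathbf a)$ absorbs $u_i$, a contradiction. Select such a set and call it $H(\mathbf a)$.

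We define $U$ recursively, attaching to each finite sequence $\mathbf y$ that follows $U$ a sequence $\mathbf a$ of the same length. To the empty sequence we attach the empty sequence. If $\mathbf a$ is attached to $\mathbf y$, put $U(\mathbf y)=H(\mathbf a)$. For $y\in H(\mathbf a)$, attach to $(\mathbf y,y)$ a sequence $(\mathbf a,a)$ with $m(\mathbf a,a)\,y\le f(a)$. For all remaining $\mathbf y$ put $U(\mathbf y)=K$.

An infinite sequence $(y_n)$ following $U$ determines a run in which II uses the winning strategy. In this run $m_ny_n\le f(a_n)\le m_nf(b)$, so $y_n\le f(b)$ for all $n$. □

We call $B\subset K$ *$K^+$-bounded* if every $\varphi\in K^+$ is bounded on $B$.

**Lemma 4.4.** *Let $K$ have the majorant property. If $B\subset K$ is $K^+$-bounded and $H\in\mathcal H$, then $\delta B\subset H$ for some $\delta>0$.*

**Proof.** Otherwise there are $b_n\in B$ with $y_n=4^{-n}b_n\notin H$. Given $u\in K$, choose $\varepsilon>0$ with $\varepsilon u\in H$. As $H$ is hereditary, $ty_n\le u$ implies $t<1/\varepsilon$. Thus $q_{y_n}(u)\le1/\varepsilon$ for all $n$, and $q=\sum_n2^{-n}q_{y_n}$ is finite and superlinear. A linear majorant $\varphi$ of $q$ belongs to $K^+$ and satisfies $\varphi(b_n)\ge2^n$, a contradiction. □

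**Theorem 4.5.** *Let $K$ be tame and generating. Then $K$ has the weak Benson property if and only if $Y$ has a Hausdorff locally convex topology in which*
$$\operatorname{vcl}(A+K)=\operatorname{cl}(A+K)\quad\text{for every set }A\subset Y .$$

**Proof.** Given such a topology, Theorem 3.4(b) follows by separating $-k$ from $\operatorname{cl}(M)$, for $k\in K\setminus\{0\}$.

Conversely, let $K$ have the weak Benson property. By Theorem 3.4, Lemma 3.2 and Proposition 4.3, it has the majorant property and a bounding rule $U$. We claim that every $H\in\mathcal H$ contains a convex member of $\mathcal H$.

Suppose that $H$ does not. We construct nonempty finite sets $S_n\subset K$ recursively. Let
$$W_n=\bigcap\{U(\mathbf y):\mathbf y\in S_1\times\dots\times S_{n-1}\}\in\mathcal H .$$
The hereditary hull of $\frac1n\operatorname{conv}(W_n)$ is a convex member of $\mathcal H$, so it is not contained in $H$. Hence there are a finite set $S_n\subset W_n$ and $b_n\in\operatorname{conv}(S_n)$ with $b_n/n\notin H$.

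Given $\varphi\in K^+$, let $y_n$ maximize $\varphi$ on $S_n$. The sequence $(y_n)$ follows $U$, so it is order bounded, and $\varphi(b_n)\le\varphi(y_n)$. Thus $\{b_n:n\in\mathbb N\}$ is $K^+$-bounded. This contradicts Lemma 4.4 and proves the claim.

For convex $C\in\mathcal H$ put $V_C=\bigcup_{c\in C}[-c,c]$. These sets are convex and symmetric, and they are absorbing because $K$ is generating. They form a base at $0$ for a locally convex topology.

Let $0\in\operatorname{cl}(A+K)$. Each $V_C$ meets $A+K$, hence each $C$ does, and by the claim so does each $H\in\mathcal H$. We can therefore choose a sequence $(y_n)$ following $U$ with $y_n/n\in A+K$. If $u$ is an upper bound for it, then $u/n\in A+K$, so $0\in\operatorname{vcl}(A+K)$. By translation, $\operatorname{cl}(A+K)\subset\operatorname{vcl}(A+K)$, and the reverse inclusion always holds. In particular $K$ is closed. As $K$ is pointed, the topology is Hausdorff. □

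Theorem 4.5 is an order counterpart of Kalton's theorem [12] that an F-space with the Hahn–Banach extension property is locally convex. Here the topology is part of the conclusion.

## 5. Scalarization

We turn to the Benson property itself. We first introduce the conditions that occur in its characterization.

**Definition 5.1.** (a) A norm on $L$ is *compatible* if order intervals are norm bounded and every null sequence has an order bounded subsequence.

(b) $K$ has the *minorant property* if, for every increasing sublinear $p:K\to[0,\infty)$ that is positive on $K\setminus\{0\}$, there is $\varphi\in K^{+s}$ with $\varphi\le p$ on $K$.

(c) $K$ is *uniformly complete* if, for each $u\in K$, the span of $[-u,u]$ is complete in the norm with unit ball $[-u,u]$.

By Lemma 2.5(ii), any two compatible norms are equivalent. By Lemma 2.5(i), the norm of a Banach lattice is compatible. In a vector lattice, the functions $p$ in (b) correspond to the lattice norms $y\mapsto p(|y|)$. There the minorant property says that every lattice norm dominates a lattice norm that is additive on $K$.

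**Definition 5.2.** A sequence $(e_n)$ in $K\setminus\{0\}$ is *escaping* if the functionals in $K^+$ that vanish at all but finitely many $e_n$ form a total set. The cone $K$ *splits* if there are escaping sequences $(e^1_n)$ and $(e^2_n)$ such that every $\varphi\in K^+$ satisfies $\varphi\le\varphi^1+\varphi^2$ on $K$, for some $\varphi^i\in K^+$ with $\varphi^i(e^i_n)=0$ for all $n$ $(i=1,2)$.

**Lemma 5.3.** *If $K$ is the positive cone of an infinite-dimensional Archimedean vector lattice and $K^{+s}\neq\emptyset$, then $K$ splits.*

**Proof.** For an order ideal $J$ and $\varphi\in K^+$, the formula
$$\varphi_J(u)=\sup\{\varphi(v):v\in J,\ 0\le v\le u\},\qquad u\in K,$$
defines a linear functional with $0\le\varphi_J\le\varphi$ on $K$ (see [3, Chapter 1]). It agrees with $\varphi$ on $J$ and vanishes at the elements disjoint from $J$.

Every disjoint sequence $(e_n)$ in $K\setminus\{0\}$ is escaping. Indeed, let $k\in K\setminus\{0\}$. Put $k'=k\wedge e_m$ for an $m$ for which this is nonzero, and $k'=k$ if there is no such $m$. If $J$ is the ideal generated by $k'$ and $\varphi\in K^{+s}$, then $\varphi_J(k)>0$, and $\varphi_J(e_n)\ne0$ for at most one $n$.

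An infinite-dimensional Archimedean vector lattice contains such a sequence [19, §26]. Put $e^1_n=e_{2n-1}$ and $e^2_n=e_{2n}$, and let $J$ be the ideal generated by $(e^2_n)$. For $\varphi\in K^+$ take $\varphi^1=\varphi_J$ and $\varphi^2=\varphi-\varphi_J$. □

Cones that are not lattice cones may also split. An example is the cone of positive operators in the Hermitian part of a nonzero two-sided ideal of operators on $\ell^2$. One takes the rank-one projections onto the odd and the even basis vectors, and uses the inequality $u\le2PuP+2(I-P)u(I-P)$ for $u\ge0$, where $P$ projects onto the even coordinates.

**Lemma 5.4.** *Suppose that $K$ splits and has the Benson property. For every sequence $(\varphi_n)$ in $K^+$ there are $\varphi\in K^+$ and $c_n>0$ such that $\varphi_n\le c_n\varphi$ on $K$.*

**Proof.** By splitting each $\varphi_n$, we may assume that all $\varphi_n$ vanish on one escaping sequence $(e_m)$. Let $M$ be the convex cone generated by $K$ and the vectors $u-\varphi_n(u)e_n$, for $u\in K$ and $n\in\mathbb N$. Then
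$$M^+=\{\varphi\in K^+:\varphi\ge\varphi(e_n)\,\varphi_n\text{ on }K\text{ for all }n\}.$$
Given $k\in K\setminus\{0\}$, choose $\theta\in K^+$ with $\theta(k)>0$ that vanishes at all but finitely many $e_n$. The functional $\theta+\sum_n\theta(e_n)\varphi_n$ takes the value $\theta(e_m)$ at each $e_m$. So it lies in $M^+$, and it is positive at $k$. Hence $M^+$ is total and $M$ is admissible. Take $\varphi\in M^+\cap K^{+s}$ and $c_n=1/\varphi(e_n)$. □

The conclusion of Lemma 5.4 is close to the completeness condition that is used as a hypothesis in [11].

**Lemma 5.5.** *The Benson property implies the minorant property.*

**Proof.** Let $p$ be as in Definition 5.1(b). The function $\tilde p(y)=\inf\{p(u):u\in K,\ y\le u\}$ is sublinear on $L$, agrees with $p$ on $K$ and vanishes on $-K$. By the Hahn–Banach theorem, for each $k\in K$ there is $\theta_k\in K^+$ with $\theta_k\le p$ on $K$ and $\theta_k(k)=p(k)$.

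Fix $k_0\in K$ with $p(k_0)=1$. Let $M$ be the convex cone generated by $K$ and the vectors $2p(u)k_0-u$, $u\in K$. Every $\theta_{k_0}+\theta_k$ belongs to $M^+$, so $M^+$ is total and $M$ is admissible. Any $\varphi\in M^+\cap K^{+s}$ satisfies $\varphi\le2\varphi(k_0)\,p$ on $K$. □

The next lemma uses a separation argument similar to that of [24, Lemma 3].

**Lemma 5.6.** *Let $K$ have the weak Benson property and the minorant property. Then every total, convex, $\sigma(Y',Y)$-compact set $Q\subset K^+$ meets $K^{+s}$.*

**Proof.** Apply the minorant property to $p(u)=\max_{\varphi\in Q}\varphi(u)$, obtaining $\nu\in K^{+s}$ with $\nu\le p$ on $K$. It suffices to show that $\nu\in Q-K^+$. This set is convex and $\sigma(Y',Y)$-closed. If it does not contain $\nu$, there is $y\in Y$ with
$$\nu(y)>\sup\{\varphi(y)-\theta(y):\varphi\in Q,\ \theta\in K^+\}.$$
Then $\theta(y)\ge0$ for all $\theta\in K^+$, so $y\in K$ by Corollary 3.5(ii). Taking $\theta=0$ gives $\nu(y)>p(y)$, a contradiction. □

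**Theorem 5.7.** *Consider the conditions:*

(i) *$K-K$ has finite codimension in $Y$;*

(ii) *$K-K$ has a compatible norm;*

(iii) *$K$ has the minorant property.*

*Together they imply the Benson property. Conversely, if $K$ is tame, splits and has the Benson property, then (i)–(iii) hold. If $K$ is in addition uniformly complete, the norm in (ii) is complete.*

**Proof.** Assume (i)–(iii). By Lemma 3.6 and Theorem 3.4, $K$ has the weak Benson property. Write $Y=L\oplus E$ and give $Y$ the sum of the compatible norm and a norm on $E$. Every $\varphi\in K^+$ is continuous, by Lemma 2.5(ii) applied to $L$. If $M$ is admissible, the set $\{\varphi\in M^+:\|\varphi\|\le1\}$ is therefore total. It is also convex and $\sigma(Y',Y)$-compact, so it meets $K^{+s}$ by Lemma 5.6.

Conversely, let $K$ be a tame cone that splits and has the Benson property. Theorem 3.4 gives (i) and the majorant property, and Lemma 5.5 gives (iii). By Lemma 3.2 and Proposition 4.3 there is a bounding rule $U$.

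*Step 1: some set $U(\mathbf y)$ is $K^+$-bounded.* Suppose not. For each finite sequence $\mathbf y$ choose $\varphi_{\mathbf y}\in K^+$ and a countable set $S(\mathbf y)\subset U(\mathbf y)$ on which $\varphi_{\mathbf y}$ is unbounded. Let $\mathcal T$ be the countable set of finite sequences $(y_1,\dots,y_n)$, $n\ge0$, such that $y_i\in S(y_1,\dots,y_{i-1})$ for all $i\le n$.

By Lemma 5.4, one $\varphi\in K^+$ dominates a positive multiple of each $\varphi_{\mathbf y}$ with $\mathbf y\in\mathcal T$. Then $\varphi$ is unbounded on $S(\mathbf y)$ for every $\mathbf y\in\mathcal T$. So we can choose recursively $y_n\in S(y_1,\dots,y_{n-1})$ with $\varphi(y_n)\ge n$. This sequence follows $U$ and is not order bounded, a contradiction.

*Step 2: the norm.* Let $B$ be the convex hull of the set found in Step 1. It is $K^+$-bounded and absorbs every element of $K$. Define the seminorm
$$\|y\|=\inf\{t>0: y\in[-tb,tb]\text{ for some }b\in B\},\qquad y\in L. \tag{4}$$
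For $\varphi\in K^+$ we have $|\varphi(y)|\le\|y\|\sup\varphi(B)$, so (4) is a norm by Corollary 3.5(ii). If $y\in[-u,u]$, then $\|y\|\le\|u\|$, so order intervals are bounded. By Lemma 4.4, for each $H\in\mathcal H$ there is $\delta(H)>0$ such that
$$\|y\|<\delta(H)\quad\Longrightarrow\quad y\in[-h,h]\ \text{ for some }h\in H. \tag{5}$$
Given a null sequence $(y_n)$, use (5) to choose recursively $n_1<n_2<\cdots$ and $h_j\in U(h_1,\dots,h_{j-1})$ with $y_{n_j}\in[-h_j,h_j]$. The sequence $(h_j)$ is order bounded, and hence so is $(y_{n_j})$. This proves (ii).

*Step 3: completeness.* Let $K$ be uniformly complete and let $(y_n)$ be a Cauchy sequence. We choose $n_1<n_2<\cdots$ and $h_j\in K$ such that
$$2^j(y_{n_{j+1}}-y_{n_j})\in[-h_j,h_j] \tag{6}$$
and both $(h_1,h_3,\dots)$ and $(h_2,h_4,\dots)$ follow $U$.

At stage $j$, the indices $n_1,\dots,n_{j-1}$ and the vectors $h_1,\dots,h_{j-2}$ are known. Let $H_j$ be the value of $U$ at the sequence of those $h_i$, $i\le j-2$, whose index has the parity of $j$. Choose $n_j$, larger than the earlier indices, such that
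$$2^j\|y_n-y_{n_j}\|<\delta(H_j)\quad\text{for all }n\ge n_j .$$
If $j\ge2$, then (5) and the choice of $n_{j-1}$ give $h_{j-1}\in H_{j-1}$ satisfying (6) with index $j-1$.

Both subsequences of $(h_j)$ are order bounded, so $h_j\le u$ for some $u\in K$ and all $j$. By (6) and uniform completeness, $\sum_j(y_{n_{j+1}}-y_{n_j})$ converges in the norm with unit ball $[-u,u]$. It therefore converges in the norm (4), and so does $(y_n)$. □

**Theorem 5.8.** *Let $Y\neq\{0\}$ be a uniformly complete Archimedean vector lattice whose positive cone $K$ is tame. The following statements are equivalent:*

(a) *$K$ has the Benson property.*

(b) *$Y$ is a Banach lattice under some norm, and every lattice norm on $Y$ dominates a lattice norm that is additive on $K$.*

**Proof.** Statement (b) gives (i)–(iii) of Theorem 5.7, and hence (a).

Assume (a). The second part of (b) is Lemma 5.5. If $\dim Y<\infty$, then $Y$ is lattice isomorphic to some $\mathbb R^n$. Otherwise note that $K^{+s}\ne\emptyset$, because $K$ is admissible. So $K$ splits by Lemma 5.3, and Theorem 5.7 shows that the norm (4) is complete. It is a lattice norm, since $y\in[-tb,tb]$ means $|y|\le tb$. □

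A *Banach function space* is an order ideal of $L^0(\mu)$ with a complete lattice norm. We use the following theorem of Rokhlin [24, Theorem 1]. Let $Y$ be such a space over a $\sigma$-finite measure, with positive cone $K$. Then for every closed convex cone $M\supset K$ with $M\cap(-K)=\{0\}$ there is a continuous $\varphi\in M^+\cap K^{+s}$.

**Corollary 5.9.** *Let $\mu$ be $\sigma$-finite, and let $Y\ne\{0\}$ be an order ideal of $L^0(\mu)$ with a tame positive cone $K$. Then $K$ has the Benson property if and only if $Y$ is a Banach function space under some norm. This applies to every nonzero order ideal that is an analytic subset of $\mathbb R^{\mathbb N}$ or of $L^0[0,1]$.*

**Proof.** Order ideals of $L^0(\mu)$ are Archimedean and uniformly complete, so necessity follows from Theorem 5.8. In a Banach function space, an admissible cone $M$ satisfies $\operatorname{cl}(M)=\operatorname{vcl}(M)$ by Lemma 2.5. Rokhlin's theorem applied to $\operatorname{cl}(M)$ gives sufficiency. □

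An *F-lattice* is a vector lattice with a complete metrizable locally solid topology. It has the *Kreps–Yan property* if it satisfies the conclusion of Rokhlin's theorem.

**Corollary 5.10.** *A nonzero F-lattice has the Kreps–Yan property if and only if it is normable and every lattice norm on it dominates a lattice norm that is additive on the positive cone.*

**Proof.** The positive cone is closed and generating. In particular it is tame. By Lemma 2.5 and Corollary 3.5(i), the Kreps–Yan property is equivalent to the Benson property. A norm defining the topology is compatible, so sufficiency follows from Theorem 5.7.

Conversely, the Benson property gives the minorant property by Lemma 5.5. For normability we may assume that the dimension is infinite. Lemma 5.3 and Theorem 5.7 then give a compatible norm, which is continuous by Lemma 2.5. If $\|y_n\|\to0$, every subsequence has a further subsequence with $|y_{n_j}|\le u/j$ for some $u\in K$. By local solidity, $y_n\to0$ in the original topology. So the two topologies agree. □

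For Banach lattices, Corollary 5.10 gives an order-theoretic criterion in response to the question in [23]. The minorant property cannot be omitted: it fails for the supremum norm on $\ell^1(\Gamma)$ when $\Gamma$ is uncountable, in agreement with [11].

**Example 5.11.** The positive cones of $c_0$, $\ell^p$ and $L^p[0,1]$, $1\le p\le\infty$, have the Benson property. By Remark 2.3, none of them is covered by [9, Theorem 5.4].

The property fails in $\ell^p$ for $0<p<1$, in the space of rapidly decreasing sequences, and in $\bigcap_{p<\infty}L^p[0,1]$, because these F-lattices are not normable. All three have strictly positive functionals. The last two even have the weak Benson property, by Corollary 3.7.

The next two examples concern the hypotheses of the converse part of Theorem 5.7.

**Example 5.12 (splitting cannot be omitted).** We construct a cone with no nonzero support points, in the spirit of Klee [16], which is moreover generating.

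Put $O_1=(0,\infty)$ and $s_1(t)=t$. Suppose that $O_n\subset\mathbb R^n$ is open, convex and invariant under positive scalars, and that $s_n:O_n\to(0,\infty)$ is concave and positively homogeneous. With $|\cdot|$ the Euclidean norm, the function
$$g_n(x,t)=t-|x|^2/s_n(x)$$
is concave and positively homogeneous on $O_n\times\mathbb R$. Put $O_{n+1}=\{g_n>0\}$ and $s_{n+1}(x,t)=\min\{s_n(x),g_n(x,t)\}$. In $Y=\mathbb R^{\mathbb N}$, with $P_n$ the projection onto the first $n$ coordinates, let
$$K=\{0\}\cup\{y:P_ny\in O_n\text{ for all }n\}.$$
This is a pointed convex cone. Choosing coordinates successively large shows that $K$ is generating and that $P_n(K\setminus\{0\})=O_n$.

To see that $K$ is closed, let $y^j\in K\setminus\{0\}$ converge to $y\ne0$. We have $s_n(P_ny^j)>|P_ny^j|^2/y^j_{n+1}$. Hence $\liminf_js_n(P_ny^j)>0$ for all large $n$, and then for all $n$, because $s_n(P_ny^j)$ is nonincreasing in $n$. Induction and the continuity of $g_n$ give $P_ny\in O_n$ for all $n$.

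Thus $K$ is tame, and it has the weak Benson property by Corollary 3.7. A nonzero $\varphi\in K^+$ is continuous by Lemma 2.5, so it factors through some $P_n$. Being nonnegative on the open set $O_n$, it is positive there. Hence $K^+\setminus\{0\}=K^{+s}$, and $K$ has the Benson property. A compatible norm would be continuous by Lemma 2.5, but $\mathbb R^{\mathbb N}$ has no continuous norm.

**Example 5.13 (tameness cannot be omitted if a P-point exists).** A *P-point* is a free ultrafilter $\mathcal U$ on $\mathbb N$ such that, for any countably many members, some member is contained in each of them up to a finite set. P-points exist under the continuum hypothesis [25]. Given one, consider the order ideal
$$Y=\{y\in c_0:\ \lim\nolimits_{\mathcal U}\,n\,y(n)=0\}.$$
Its positive cone has the minorant property. Indeed, if $e_n$ are the unit vectors, then $\sum_n2^{-n}p(e_n)u(n)\le p(u)$ for $u\ge0$.

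We show that the supremum norm is compatible. Order intervals are clearly bounded. Let $(y_j)$ be a null sequence, which we may take to be nonnegative. Since $\mathcal U$ is a P-point, there is $W\in\mathcal U$ along which $ny_j(n)\to0$ for every $j$. Choose recursively $1=m_1<m_2<\cdots$ and a subsequence $(z_j)$ such that
$$m_j\|z_j\|_\infty\le2^{-j},\qquad nz_j(n)\le2^{-j}\ \text{ for }n\in W,\ n\ge m_{j+1}.$$
Let $J$ be the set of even or of odd numbers, chosen so that $W'=W\setminus\bigcup_{j\in J}[m_j,m_{j+1})$ belongs to $\mathcal U$. Then $nz_j(n)\le2^{-j}$ for $n\in W'$ and $j\in J$. By dominated convergence, $u=\sum_{j\in J}z_j\in c_0$ satisfies $nu(n)\to0$ along $W'$. So $u\in Y$, and $u$ bounds $(z_j)_{j\in J}$.

By Theorem 5.7, the Benson property holds. However, $Y$ is dense in $c_0$ and does not contain $(1/n)$, so the supremum norm is not complete on $Y$. Since compatible norms are equivalent, $Y$ is not a Banach lattice under any norm.

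## 6. Lagrange multiplier rules

Let $Z$ be a real linear space, let $D\subset Z$ be a nonzero, pointed, vectorially closed convex cone, and let $G:X\to2^Z$ have nonempty values. We consider the minimization of $F$ on
$$\Omega=\{x\in X:G(x)\cap(-D)\ne\emptyset\},$$
and we write $(F,G)(x)=F(x)\times G(x)$.

**Theorem 6.1.** *Assume that $K$ satisfies (i)–(iii) of Theorem 5.7, that $D$ satisfies (i) and (ii) in $Z$, and that $(F,G)$ is $K\times D$-subconvexlike. For $x_0\in\Omega$ and $y_0\in F(x_0)$, the following statements are equivalent:*

(a) $\operatorname{vcl}\big[\operatorname{cone}\big((F,G)(X)-(y_0,0)+K\times D\big)\big]\cap\big((-K)\times\{0\}\big)=\{(0,0)\}$.

(b) *There are $\varphi\in K^{+s}$ and $\psi\in D^+$ with $\varphi(y)+\psi(z)\ge\varphi(y_0)$ for all $(y,z)\in(F,G)(X)$.*

(c) *There is a linear map $T:Z\to Y$ with $T(D)\subset K$ and $0\in T(G(x_0))$ such that $(x_0,y_0)$ is a Benson-vectorial proper minimizer of $F+T\circ G$ on $X$.*

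**Proof.** Fix $z_0\in G(x_0)\cap(-D)$.

(a) ⇒ (b). The cone $K\times D$ satisfies (i) and (ii). As in the proof of Theorem 5.7, it satisfies the conditions of Theorem 3.4, and $Y\times Z$ has a norm for which all positive functionals are continuous.

Let $S=(F,G)(X)-(y_0,0)$. Since $(0,z_0)\in S$, we have $(0,0)\in S+K\times D$. Lemma 2.4 gives a convex cone $M\supset S\cup(K\times D)$ whose vector closure is the one in (a). For $k\in K\setminus\{0\}$, Theorem 3.4(d) applied to the constant map with value $M+(k,0)$ gives $(\varphi,\psi)\in M^+$ with $\varphi(k)>0$. Therefore
$$Q=\{\varphi:(\varphi,\psi)\in M^+\text{ and }\|(\varphi,\psi)\|\le1\text{ for some }\psi\}$$
is a total, convex, $\sigma(Y',Y)$-compact subset of $K^+$. By Lemma 5.6, it meets $K^{+s}$.

(b) ⇒ (c). Taking $(y,z)=(y_0,z_0)$ gives $\psi(z_0)=0$. As in [9], choose $k\in K$ with $\varphi(k)=1$ and put $T(z)=\psi(z)k$. Then $T(D)\subset K$ and $T(z_0)=0$. The point $y_0$ minimizes the strictly positive functional $\varphi$ on $(F+T\circ G)(X)$, which gives (c).

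(c) ⇒ (a). The linear map $(y,z)\mapsto y+T(z)$ sends the vector closure in (a) into $\operatorname{vcl}[\operatorname{cone}((F+T\circ G)(X)-y_0+K)]$, and it sends $(-k,0)$ to $-k$. □

The assumptions on the cones hold, for instance, when $Y$ is a Banach function space over a $\sigma$-finite measure and $Z$ is any nonzero Banach lattice. Theorem 6.2 of [9] gives a sufficient condition for a multiplier under relative solidity and a Slater condition. In the present setting, (a) is necessary and sufficient, and both cones may have empty relative algebraic interior.

## References

[1] M. Adán, V. Novo: Weak efficiency in vector optimization using a closure of algebraic type under cone-convexlikeness, Eur. J. Oper. Res. 149 (2003) 641–653.

[2] M. Adán, V. Novo: Proper efficiency in vector optimization on real linear spaces, J. Optim. Theory Appl. 121 (2004) 515–540.

[3] C. D. Aliprantis, O. Burkinshaw: Positive Operators, Springer, Dordrecht (2006).

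[4] C. D. Aliprantis, R. Tourky: Cones and Duality, American Mathematical Society, Providence (2007).

[5] H. P. Benson: An improved definition of proper efficiency for vector maximization with respect to cones, J. Math. Anal. Appl. 71 (1979) 232–241.

[6] J. M. Borwein: Proper efficient points for maximizations with respect to cones, SIAM J. Control Optim. 15 (1977) 57–63.

[7] G. Gruenhage: Infinite games and generalizations of first-countable spaces, General Topology Appl. 6 (1976) 339–352.

[8] C. Günther, B. Khazayel, C. Tammer: Vector optimization w.r.t. relatively solid convex cones in real linear spaces, J. Optim. Theory Appl. 193 (2022) 408–442.

[9] E. Hernández, B. Jiménez, V. Novo: Weak and proper efficiency in set-valued optimization on real linear spaces, J. Convex Analysis 14 (2007) 275–296.

[10] R. B. Holmes: Geometric Functional Analysis and its Applications, Springer, New York (1975).

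[11] E. Jouini, C. Napp, W. Schachermayer: Arbitrage and state price deflators in a general intertemporal framework, J. Math. Econom. 41 (2005) 722–734.

[12] N. J. Kalton: Basic sequences in F-spaces and their applications, Proc. Edinburgh Math. Soc. 19 (1974) 151–167.

[13] A. S. Kechris: Classical Descriptive Set Theory, Springer, New York (1995).

[14] B. Khazayel, A. Farajzadeh, C. Günther, C. Tammer: On the intrinsic core of convex cones in real linear spaces, SIAM J. Optim. 31 (2021) 1276–1298.

[15] V. Klee: Iteration of the "lin" operation for convex sets, Math. Scand. 4 (1956) 231–238.

[16] V. Klee: On a question of Bishop and Phelps, Amer. J. Math. 85 (1963) 95–98.

[17] D. M. Kreps: Arbitrage and equilibrium in economies with infinitely many commodities, J. Math. Econom. 8 (1981) 15–35.

[18] Z. F. Li: Benson proper efficiency in the vector optimization of set-valued maps, J. Optim. Theory Appl. 98 (1998) 623–649.

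[19] W. A. J. Luxemburg, A. C. Zaanen: Riesz Spaces I, North-Holland, Amsterdam (1971).

[20] D. McCarthy, K. Mikkola, T. Thomas: Expected utility theory on mixture spaces without the completeness axiom, arXiv:2102.06898 (2021).

[21] A. Mohammadi, M. Soleimani-damaneh: Reconstruction of the core convex topology and its applications in vector optimization and convex analysis, arXiv:1704.06932 (2017).

[22] V. Novo, C. Zălinescu: On relatively solid convex cones in real linear spaces, J. Optim. Theory Appl. 188 (2021) 277–290.

[23] D. B. Rokhlin: The Kreps–Yan theorem for $L^\infty$, Int. J. Math. Math. Sci. 2005(17) (2005) 2749–2756; preprint arXiv:math/0412551.

[24] D. B. Rokhlin: Kreps–Yan theorem for Banach ideal spaces, arXiv:0804.2075 (2008).

[25] W. Rudin: Homogeneity problems in the theory of Čech compactifications, Duke Math. J. 23 (1956) 409–419.

[26] S. Solecki: Analytic ideals and their applications, Ann. Pure Appl. Logic 99 (1999) 51–72.

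[27] J. A. Yan: Caractérisation d'une classe d'ensembles convexes de $L^1$ ou $H^1$, in: Séminaire de Probabilités XIV, Lecture Notes in Math. 784, Springer, Berlin (1980) 220–222.
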